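# Visible and hidden extreme value indices in short panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the extreme value indices (EVIs) $\gamma_{g_1}<\dots<\gamma_{g_G}$ of unknown groups can be estimated from $N$ units observed over $T$ periods. The observations are independent, and each group holds a nonvanishing share of the units. The distributions may differ within groups, but they have comparable scales and obey a uniform second-order bound with known parameter $\rho<0$. For fixed $T$ we find a dichotomy. If $\gamma_{g_G}/\gamma_{g_j}>1-\rho$, the EVI of group $j$ has no uniformly consistent estimator. If $1<\gamma_{g_G}/\gamma_{g_j}<1-\rho$, and no group has a ratio of exactly $1-\rho$, its minimax rate is

$$
\big\{N(\log N)^{T-1}\big\}^{-\theta_j},\qquad \theta_j=\frac{1-\rho-\gamma_{g_G}/\gamma_{g_j}}{1-2\rho}.
$$

Separation from the heaviest-tailed group therefore makes estimation harder, and each extra period multiplies the effective sample size by $\log N$. Under the same conditions, we show that the rate available with known memberships requires $T$ of order at least $\log N$ for every group except the heaviest, and that a large multiple of $\log N$ suffices. For distributions supported above their scale parameter, arbitrary unknown scales cost exactly one period.

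***Keywords*:** extreme value index, latent groups, minimax lower bound, identification, short panels

## 1 Introduction

Estimates of an extreme value index (EVI) rest on few observations, which makes it attractive to pool series that share one. Under a second-order bound with parameter $\rho<0$, the best rate for a sample of size $n$ is $n^{\rho/(1-2\rho)}$ (Hall and Welsh, 1984). Chen et al. (2022) and Daouia et al. (2024) study pooling when it is known which series belong together. Wang et al. (2025) treat a panel of $N$ units and $T$ periods in which the groups are unknown and distributions may differ within a group. They segment the sorted Hill estimates and average within segments. Their benchmark for a group EVI is $(NT)^{\rho/(1-2\rho)}$, which we call the *oracle rate*.

Their theory first recovers all memberships, and its conditions imply $T/\log N\to\infty$. The same holds for the clustering method of Chen et al. (2025). A group EVI, however, is a single number informed by a positive fraction of all units. One might expect that it can be estimated well in much shorter panels, even if many units are misclassified.

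In this paper, we determine how far this is possible. We consider independent data with comparable scales, a uniform second-order bound with known $\rho$, and groups of nonvanishing share. The answer depends on the ratio of the largest EVI to the EVI of interest. Provided that no such ratio equals $1-\rho$, there are three cases.

- The heaviest-tailed group can be estimated at the oracle rate for every $T$.
- A lighter group with a ratio below $1-\rho$ is *visible*. For fixed $T$, its minimax rate is $\{N(\log N)^{T-1}\}^{-\theta_j}$, where $\theta_j$ falls linearly to zero as the ratio approaches $1-\rho$.
- A group with a ratio above $1-\rho$ is *hidden*. Its worst-case error is at least $C^{-T}$, however many units are observed.

In particular, for every group but the heaviest, the condition $T/\log N\to\infty$ can be relaxed to $T\ge C\log N$ without losing the oracle rate, and the order $\log N$ cannot be lowered.

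The reason is as follows. The tail of a unit in the heaviest group is specified only up to a remainder of order $x^{-(1-\rho)/\gamma_{g_G}}$, and a sufficiently light tail fits inside this remainder. With one period, this clearly hides the light group. Repeated observations might be expected to expose it, because a light unit is light in every period. We show that small differences among the heavy units can reproduce the required change in the entire joint distribution. The relevant joint densities depend only on the product of a unit's $T$ observations. A product of polynomial size in $N$ can be spread over the periods in about $(\log N)^{T-1}$ distinct ways, which produces the logarithmic factor. We construct an estimator that uses a fixed proportion of them.

Several strands of literature are related to our work. For linear panels, Bonhomme and Manresa (2015) show that clustering estimators converge to pseudo-true values when $T$ is fixed, and Dzemski and Okui (2020) obtain oracle rates in long panels despite some misclassification. If all units in a group have the same distribution, three periods identify linearly independent group distributions (Allman et al., 2009; Vandermeulen and Scott, 2019), and hence all EVIs. For $T\ge3$, hidden groups are thus a consequence of the within-group heterogeneity that Wang et al. (2025) allow. Identified sets that shrink exponentially in $T$ appear in other panel models (Chernozhukov et al., 2013), and Jochmans et al. (2017) identify mixtures by combining tail and exclusion restrictions.

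Our lower bound uses priors with matching moments, as in Lepski et al. (1999), and linear relations between product measures, as in Vandermeulen and Scott (2019). Our pilot estimator adapts the matrix pencil form of Prony's method (Hua and Sarkar, 1990). Such methods have been applied to exponential mixtures by Kim et al. (2018) and to tail shapes by de Gusmão et al. (2026), in parametric models without a remainder. For $T=1$ and two groups, the problem resembles the estimation of a second-order parameter (Fraga Alves et al., 2003). The main contributions here are the lower bounds for all panel lengths and the estimator that matches them for every fixed $T\ge2$.

Section 2 presents the model, the estimators and the bounds. Section 3 allows arbitrary scales, and Section 4 concludes. Appendix A proves the main results, and Appendix B proves the lemma behind the lower bounds.

## 2 The short-panel framework and asymptotic theory

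We observe $\{Z_{i,t},\ i=1,\dots,N,\ t=1,\dots,T\}$, where $N\to\infty$ and $T$ may be fixed or depend on $N$. The constants $G\ge2$, $\rho<0$, $A>0$, $K>1$ and $\pi_0\in(0,1/G)$ are fixed and known.

**Assumption 1** (Independence and uniform second-order bound). *The $Z_{i,t}$ are independent, and $Z_{i,t}$ has a continuous distribution function $F_i$. For some $\gamma_i>0$ and $c_i\in[1/K,K]$,*

$$
\left|\frac{1-F_i(x)}{c_i\,x^{-1/\gamma_i}}-1\right|\le A\,x^{\rho/\gamma_i},\qquad x\ge1. \tag{2.1}
$$

Since (2.1) is only a bound, individual second-order parameters may vary below $\rho$. With suitable constants, it covers Pareto, Burr and Student's $t$ distributions.

**Assumption 2** (Group structure). *The $\gamma_i$ take the values $\gamma_{g_1}<\dots<\gamma_{g_G}$, and each value is taken by at least $\pi_0N$ units.*

Memberships and group sizes are unknown. Write $\boldsymbol\gamma=(\gamma_{g_1},\dots,\gamma_{g_G})$, and let $\mathcal P_{N,T}(\boldsymbol\gamma)$ be the set of laws of the panel that satisfy Assumptions 1 and 2. Define

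$$
\theta_j=\frac{1-\rho-\gamma_{g_G}/\gamma_{g_j}}{1-2\rho},\qquad N_T=N\,\frac{(\log N)^{T-1}}{(T-1)!}. \tag{2.2}
$$

Group $j$ is *visible* if $\theta_j>0$ and *hidden* if $\theta_j<0$. Let $V$ be the set of visible groups and $J=|V|$. Group $G$ is always visible, and the oracle rate is $(NT)^{-\theta_G}$. We also use

$$
\beta=-\rho,\qquad \alpha_j=1/\gamma_{g_j},\qquad \lambda_j=e^{-\alpha_j},\qquad a=(1+\beta)\alpha_G,
$$

so that $\theta_j=(a-\alpha_j)/(2a-\alpha_G)$. The upper bounds need one more condition.

**Assumption 3** (Parameter set). *The vector $\boldsymbol\gamma$ lies in a compact set $\Gamma$ of vectors with positive, strictly increasing entries. On $\Gamma$, each $\theta_j$ is either always positive or always negative.*

### 2.1 Estimating group EVIs

Steps 1 and 2 estimate the visible EVIs without assigning any unit to a group, and they use only $G$ and $\rho$. Step 3 is a conventional classify-then-pool estimator for hidden groups and long panels. We write $[x]$ for the integer part of $x$. An estimate whose formula does not give a positive real number is set to one.

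**Step 1 (Pooling).** Let $n=NT$ and $\hat H(m)=n^{-1}\sum_{i,t}\mathbb 1\{Z_{i,t}>e^m\}$. Let $\hat m$ be the smallest integer $m\ge0$ with $\hat H(m)\le n^{-1/(1+2\beta)}$, and form the Hankel matrices

$$
\boldsymbol H_r^{(k)}=\big(\hat H(\hat m+r+u+v)\big)_{u,v=0}^{k-1},\qquad r=0,1.
$$

Let $\hat J$ be the number of eigenvalues of $\boldsymbol H_0^{(G)}$ above $n^{-(1+\beta)/(1+2\beta)}\log n$. Denote the eigenvalues of $(\boldsymbol H_0^{(\hat J)})^{-1}\boldsymbol H_1^{(\hat J)}$ by $\hat\lambda_{G-\hat J+1}\le\dots\le\hat\lambda_G$, and set $\hat\gamma^{P}_{g_j}=-1/\log\hat\lambda_j$.

**Step 2 (Filtering).** Let $T\ge2$ and $G-\hat J<j<G$. Define

$$
\hat Q(x)=\prod_{l>G-\hat J,\ l\ne j}\frac{x-\hat\lambda_l}{\hat\lambda_j-\hat\lambda_l}=\sum_{k=0}^{\hat J-1}\hat q_kx^k,
\qquad
\xi_{i,t}(m)=\sum_{k=0}^{\hat J-1}\hat q_k\,\mathbb 1\{e^{m+k}<Z_{i,t}\le e^{m+k+1}\}.
$$

The weights $\hat q_k$ are chosen to cancel the leading tail term of every other visible group. Put

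$$
L=\left[\frac{\hat\gamma^P_{g_G}\log N_T}{1+2\beta}\right],\qquad
h=\left[\Big(1-\frac{\hat\gamma^P_{g_j}}{\hat\gamma^P_{g_G}}\Big)\frac{L}{4T}\right].
$$

Let $\mathcal M$ consist of the $h^{T-1}$ integer vectors $\boldsymbol m$ with $m_1+\dots+m_T=L$ and $h\le m_t<2h$ for $t\ge2$. Our estimator is $\hat\gamma^F_{g_j}=-1/\log(S_1/S_0)$, where

$$
S_r=\frac1N\sum_{i=1}^N\sum_{\boldsymbol m\in\mathcal M}\xi_{i,1}(m_1+r)\prod_{t=2}^T\xi_{i,t}(m_t),\qquad r=0,1. \tag{2.3}
$$

All cells $\boldsymbol m\in\mathcal M$ carry a signal of the same order and obey the same bias bound. Summing over them therefore reduces the relative noise at no cost in bias.

**Step 3 (Classifying).** Let $\Delta$ be the smallest gap between the $\lambda_l$ over $\Gamma$. Let $m_*$ and $c_0$ be the constants fixed in Part III of the proof of Theorem 2. From the first $[T/2]$ periods, compute for each unit the ratio $\check\lambda_i$ of its numbers of exceedances of $e^{m_*+1}$ and $e^{m_*}$. Choose points $x_1<\dots<x_G$, at least $\Delta$ apart, each within $\Delta/10$ of at least $\pi_0N/2$ of these ratios. Assign each unit to the nearest point.

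Let $\hat H_j(m)$ be the proportion of observations above $e^m$ in the remaining periods of the units assigned to $x_j$. Let $\hat m_j$ be the smallest integer $m\ge0$ with

$$
\hat H_j(m)\le p_*:=\max\{n^{-1/(1+2\beta)},\,e^{-c_0T/(1+\beta)}\}.
$$

Set $\hat\gamma^C_{g_j}=-1/\log\{\hat H_j(\hat m_j+1)/\hat H_j(\hat m_j)\}$, truncated to the smallest interval containing the values of $\gamma_{g_j}$ on $\Gamma$.

### 2.2 Asymptotic theory

We first describe what heterogeneity in the heaviest group can imitate. Let $\mathcal F$ be the set of densities on $(0,\infty)$ of $\log Z$, where $Z$ satisfies (2.1) with index $\gamma_{g_G}$ and a constant in $[1/K,K]$. For $\boldsymbol y\in(0,\infty)^T$, write $f^{\otimes T}(\boldsymbol y)=\prod_tf(y_t)$ and $s=\sum_ty_t$.

**Lemma 1.** *Let $\phi$ be a real, locally absolutely continuous function on $[0,\infty)$ with $\|\phi\|^2:=\int_0^\infty(\phi^2+\phi'^2)<\infty$. For each $T\ge1$, there is a signed measure $\nu$ on $\mathcal F$ such that*

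$$
\int f^{\otimes T}(\boldsymbol y)\,\mathrm d\nu(f)=e^{-as}\phi(s),\qquad \boldsymbol y\in(0,\infty)^T. \tag{2.4}
$$

*Its total variation is at most $C^T\|\phi\|$, where $C$ depends only on $\gamma_{g_G}$, $\rho$, $A$ and $K$.*

A small change of the form (2.4) in the joint density of a unit can thus be offset by changing the composition of the heaviest group. A shift in the EVI of a hidden group is exactly of this form. A shift in the EVI of a visible group is of this form up to a cutoff in $s$, and only observations beyond the cutoff can reveal it.

**Theorem 1** (Lower bounds). *Fix $\boldsymbol\gamma$ and $j<G$, and let $C_1$ be a sufficiently large constant. Consider either of the following cases:*

*(i) group $j$ is visible, $1\le T\le\log N$, and $r=C_1^{-T}N_T^{-\theta_j}$;*

*(ii) group $j$ is hidden, $T\ge1$, and $r=C_1^{-T}$.*

*Let $\boldsymbol\gamma'$ be obtained from $\boldsymbol\gamma$ by lowering the $j$th entry by $2r$. There is an $N_0$, not depending on $T$, such that for $N\ge N_0$ every estimator $\hat\gamma$ satisfies*

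$$
\sup_{P\in\mathcal P_{N,T}(\boldsymbol\gamma)\cup\mathcal P_{N,T}(\boldsymbol\gamma')}P\big(|\hat\gamma-\gamma_{g_j}(P)|\ge r\big)\ge\frac13 . \tag{2.5}
$$

Case (ii) is a failure of identification. The proof gives two populations of units, not depending on $N$, that have different values of $\gamma_{g_j}$ and exactly the same law for the $T$ observations of a randomly drawn unit. In both cases, all units outside the heaviest group are exactly Pareto. The difficulty therefore does not come from tail bias in the group being estimated.

The next theorem gives the corresponding upper bounds. Its order statements are uniform: they hold along every sequence with $N\to\infty$, $T$ in the stated range, $\boldsymbol\gamma\in\Gamma$ and $P\in\mathcal P_{N,T}(\boldsymbol\gamma)$.

**Theorem 2** (Upper bounds). *Under Assumptions 1–3, there are positive constants $C_2$, $c$ and $\tau$ such that the following hold.*

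*(i) For $T\ge1$, $P(\hat J=J)\to1$, and every visible group satisfies*

$$
\hat\gamma^P_{g_j}-\gamma_{g_j}=O_P\big((NT)^{-\theta_j}\big).
$$

*(ii) For $2\le T\le\tau\log N$, every visible group $j<G$ satisfies*

$$
\hat\gamma^F_{g_j}-\gamma_{g_j}=O_P\big(C_2^TN_T^{-\theta_j}\big).
$$

*(iii) For $T\ge2$, every group satisfies*

$$
\hat\gamma^C_{g_j}-\gamma_{g_j}=O_P\big((NT)^{-\theta_G}+e^{-cT}\big).
$$

We call a rate minimax if some estimator has error $O_P$ of that rate, and none has error $o_P$ of it, in the uniform sense above.

**Corollary 1** (Optimal rates and panel length). *Let Assumptions 1–3 hold, where $\Gamma$ has nonempty interior, and let $j<G$.*

*(i) For fixed $T$, the minimax rate for a visible group is $\{N(\log N)^{T-1}\}^{-\theta_j}$.*

*(ii) The EVI of a hidden group has a uniformly consistent estimator if and only if $T\to\infty$.*

*(iii) There are constants $0<\tau_1<\tau_2$ such that the oracle rate for group $j$ is unattainable if $T\le\tau_1\log N$ and attainable if $T\ge\tau_2\log N$. For group $G$, it is attainable for every $T$.*

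As an illustration, take $\rho=-1$ and the EVIs $(0.5,0.85,1.5)$ listed in the simulation design of Wang et al. (2025), but keep $T$ fixed. The heaviest group can be estimated at rate $N^{-1/3}$. The minimax rate for the middle group is only $\{N(\log N)^{T-1}\}^{-4/51}$, and the lightest group is hidden.

We do not determine the exact rate on the boundary $\theta_j=0$. No polynomial rate in $N$ is possible there when $T=o(\log N)$. Indeed, replacing $\rho$ by a slightly smaller number shrinks the model and makes the group visible with an arbitrarily small exponent, so Theorem 1(i) applies.

## 3 Units on different scales

Assumption 1 keeps the scales of the units comparable, whereas procedures based on Hill estimates are unaffected by rescaling each unit. Suppose now that we observe only

$$
\sigma_iZ_{i,t},\qquad\text{where }F_i(1)=0\text{ and the }\sigma_i>0\text{ are unknown and unrestricted}. \tag{3.1}
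$$

The support condition ensures that dividing by one observation of a unit moves its other observations further into the range where (2.1) holds.

**Theorem 3** (Unknown scales cost one period). *Consider model (3.1) with $T\ge2$, where the $Z_{i,t}$ satisfy Assumptions 1 and 2.*

*(i) Theorem 1 holds with $N_{T-1}$ in place of $N_T$, the supremum being taken over this model.*

*(ii) Under Assumption 3, Steps 1 and 2 applied to the ratios $Z_{i,t}/Z_{i,T}$, $t<T$, satisfy Theorem 2(i) and (ii) with $T-1$ in place of $T$. The rate in Theorem 2(iii) is also attainable.*

*Consequently, Corollary 1 holds in this model with $(\log N)^{T-2}$ in place of $(\log N)^{T-1}$.*

## 4 Conclusion

We studied group EVIs in independent panels with unknown memberships and a uniform second-order bound. Away from the critical ratio $1-\rho$, a panel length of order $\log N$ is necessary and sufficient for the oracle rate in every group except the heaviest. For fixed $T$, we determined which EVIs can be estimated and found the exact rates for the lighter ones, including the power of $\log N$.

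Our estimators were designed to establish these rates, and we make no claim about their finite-sample performance. For growing $T$, the upper and lower bounds differ by factors of the form $C^T$. The sharp constant in the logarithmic threshold, the rate at the critical ratio, and adaptation to unknown $\rho$ remain open.

## A Proofs of main results

Throughout, $C\ge1$ may change from line to line. It depends only on the model constants and on $\boldsymbol\gamma$ or $\Gamma$, and never on $N$, $T$, $C_1$ or $\tau$. For $0<\tau\le1$ and $1\le T\le\tau\log N$,

$$
1\le\frac{N_T}{N}\le\frac{(\log N)^T}{T!}\le\Big(\frac{e\log N}{T}\Big)^T\le N^{\tau\log(e/\tau)}. \tag{A.1}
$$

The last inequality holds because $x\mapsto(e\log N/x)^x$ increases on $(0,\log N]$.

### Proof of Theorem 1

Write $\alpha=\alpha_j$, $\kappa=a-\alpha$ and $\delta=1/(\gamma_{g_j}-2r)-\alpha$. Set $L=\log N_T/(2a-\alpha_G)$ in case (i), so that $e^{\kappa L}=N_T^{\theta_j}$. Set $L=0$ in case (ii). For large $C_1$, the entries of $\boldsymbol\gamma'$ are positive and increasing, and in both cases

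$$
0<\delta\le\eta:=\delta e^{\kappa L}\le4\alpha^2C_1^{-T}.
$$

Any quantity bounded by $C^T\eta$ can therefore be made arbitrarily small, simultaneously for all $T$, by enlarging $C_1$.

**Part I. Two populations.** We work with the logarithms of the data. Let $f_l(y)=\alpha_le^{-\alpha_ly}$ and $f_*(y)=(\alpha+\delta)e^{-(\alpha+\delta)y}$ for $y>0$. These correspond to exact Pareto laws. With $b=e^{\delta L}(1+\delta/\alpha)^{-T}$,

$$
bf_*^{\otimes T}(\boldsymbol y)-f_j^{\otimes T}(\boldsymbol y)=D(s):=\alpha^Te^{-\alpha s}\big(e^{-\delta(s-L)}-1\big). \tag{A.2}
$$

In case (i), $\delta L=\eta Le^{-\kappa L}\le\eta/\kappa$. Hence, in both cases, $|\log b|\le\delta L+T\delta/\alpha\le C^T\eta$.

In case (i), let $\phi(s)=e^{as}D(s)\mathbb 1\{s\le L\}$. This function is absolutely continuous because $D(L)=0$. We may assume $\delta\le\kappa/2$. Then, for $s=L-u$ with $0<u<L$,

$$
|\phi(s)|\le\alpha^T\eta\,u\,e^{-\kappa u/2},\qquad
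|\phi'(s)|\le\kappa|\phi(s)|+\alpha^T\eta\,e^{-\kappa u/2}.
$$

In case (ii), let $\phi(s)=e^{as}D(s)$ for all $s\ge0$. Now $\kappa<0$, and

$$
|\phi(s)|\le\alpha^T\eta\,s\,e^{\kappa s},\qquad
|\phi'(s)|\le|\kappa\phi(s)|+\alpha^T\eta\,e^{\kappa s}.
$$

In either case $\|\phi\|\le C^T\eta$. Lemma 1 gives a signed measure $\nu=\nu^+-\nu^-$ that satisfies (2.4) and has total variation at most $C^T\eta$.

Define two finite positive measures on densities:

- $\Pi_0$ is $\nu^+$ plus a unit mass at each of $f_1,\dots,f_G$.
- $\Pi_1$ is $\nu^-$ plus a mass $b$ at $f_*$ and a unit mass at each $f_l$ with $l\ne j$.

Their EVI vectors are $\boldsymbol\gamma$ and $\boldsymbol\gamma'$. Let $q_k=\int f^{\otimes T}\mathrm d\Pi_k(f)$. By (2.4) and (A.2),

$$
q_1-q_0=\begin{cases}D(s)\,\mathbb 1\{s>L\}&\text{in case (i)},\\ 0&\text{in case (ii)}.\end{cases} \tag{A.3}
$$

**Part II. Distance between the populations.** In case (i), we have $q_0\ge\alpha_G^Te^{-\alpha_Gs}$, and $|D(s)|\le\alpha^T\delta(s-L)e^{-\alpha s}$ for $s>L$. Lebesgue measure on $(0,\infty)^T$ induces the measure $s^{T-1}\mathrm ds/(T-1)!$ on $s$. Thus

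$$
\begin{aligned}
\chi^2:=\int\frac{(q_1-q_0)^2}{q_0}
&\le C^T\delta^2e^{-(2\alpha-\alpha_G)L}\int_0^\infty\frac{(L+u)^{T-1}}{(T-1)!}\,u^2e^{-(2\alpha-\alpha_G)u}\,\mathrm du\\
&\le C^T\delta^2e^{-(2\alpha-\alpha_G)L}\Big(1+\frac{L^{T-1}}{(T-1)!}\Big),
\end{aligned} \tag{A.4}
$$

where we used $(L+u)^{T-1}\le2^{T-1}(L^{T-1}+u^{T-1})$. By (A.1), $L\le C\log N$, and the last bracket is at most $C^TN_T/N$. Moreover,

$$
\delta^2e^{-(2\alpha-\alpha_G)L}=\eta^2e^{-(2a-\alpha_G)L}=\eta^2/N_T.
$$

Hence $\chi^2\le C^T\eta^2/N$. In case (ii), $\chi^2=0$.

Let $\tilde\Pi_k$ and $\tilde q_k$ be $\Pi_k$ and $q_k$ normalized to mass one. Since $\int q_0\ge1$,

$$
\big\|\sqrt{\tilde q_1}-\sqrt{\tilde q_0}\big\|_2\le2\big\|\sqrt{q_1}-\sqrt{q_0}\big\|_2\le2\chi .
$$

Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation distance. The laws $\tilde q_0^{\otimes N}$ and $\tilde q_1^{\otimes N}$ are therefore within $2\sqrt N\chi$ in total variation. This is at most $1/10$ for large $C_1$.

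**Part III. Reduction to testing.** Draw the $N$ unit densities independently from $\tilde\Pi_k$. The log-panel then has law $\tilde q_k^{\otimes N}$. For large $C_1$, each group has $\tilde\Pi_k$-probability at least $(\pi_0+1/G)/2$. By Hoeffding's inequality, the drawn array satisfies Assumption 2 with probability at least $0.95$ once $N\ge N_0(G,\pi_0)$. It always satisfies Assumption 1.

The events $\{|\hat\gamma-\gamma_{g_j}|<r\}$ and $\{|\hat\gamma-(\gamma_{g_j}-2r)|<r\}$ are disjoint. By Part II, an error of at least $r$ has probability at least $0.45$ under one of the two priors. Discarding the arrays that violate Assumption 2 leaves at least $0.4$, which proves (2.5). $\square$

**Remark.** The laws produced by Lemma 1 have oscillating remainders, but (2.5) does not depend on oscillation at infinity. Write such a tail on the log scale as $ce^{-\alpha_Gy}+R(y)$, and replace $R(y)$ by $R(M)e^{-a(y-M)}$ for $y>M$. For large $M$, this is still a survival function satisfying (2.1), and the law of the panel changes by at most $CNTe^{-\alpha_GM}$ in total variation. Since $M$ is arbitrary, (2.5) also holds if every tail must eventually have the exact form $cx^{-1/\gamma}(1+Bx^{\rho/\gamma})$.

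### Proof of Theorem 2

In Parts I and II, we use only two facts about the $c_i$: all lie in $(0,K]$, and each group has at least $\pi_0N$ units with $c_i\ge1/K$. This will be needed for Theorem 3. It suffices to bound the errors in $\lambda_j$, because $\lambda\mapsto-1/\log\lambda$ is Lipschitz on compact subsets of $(0,1)$.

**Part I. Pooling.** Let $w_l$ be the sum of $c_i/N$ over group $l$, so that $w_l\in[\pi_0/K,K]$. By (2.1),

$$
\mathbb E\hat H(m)=\sum_{l\in V}w_l\lambda_l^m+O(e^{-am}),\qquad
\operatorname{Var}\hat H(m)\le Ce^{-\alpha_Gm}/n .
$$

Put $p=n^{-1/(1+2\beta)}$, $m_0=\log(1/p)/\alpha_G$ and $\varepsilon_n=p^{1+\beta}=\sqrt{p/n}$. For integers $m$ within any fixed distance of $m_0$,

$$
\hat H(m)=\sum_{l\in V}w_l\lambda_l^m+O_P(\varepsilon_n)=p\big\{w_G\lambda_G^{m-m_0}+o_P(1)\big\}. \tag{A.5}
$$

Since $\hat H$ is nonincreasing, it follows that $|\hat m-m_0|\le C$ with probability tending to one. Hence (A.5) applies at $\hat m,\dots,\hat m+2G-1$. With $b_l=w_l\lambda_l^{\hat m}$, we have on the same event

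$$
\varepsilon_n/b_l\le Cp^{1+\beta-\alpha_l/\alpha_G}=Cn^{-\theta_l},\qquad l\in V. \tag{A.6}
$$

Up to an error of norm $O_P(\varepsilon_n)$, the matrix $\boldsymbol H_0^{(G)}$ equals $\sum_{l\in V}b_l\boldsymbol v_l\boldsymbol v_l^\top$, where $\boldsymbol v_l=(1,\lambda_l,\dots,\lambda_l^{G-1})^\top$. The $\lambda_l$ are uniformly separated. The latter matrix therefore has $J$ eigenvalues of size at least $C^{-1}\min_{l\in V}b_l$, and its other eigenvalues vanish. Weyl's inequality and (A.6) give $P(\hat J=J)\to1$.

Let $\boldsymbol W=(\lambda_l^u)_{0\le u<J,\,l\in V}$, $\boldsymbol B=\operatorname{diag}(b_l)$ and $\boldsymbol\Lambda=\operatorname{diag}(\lambda_l)$. As $\boldsymbol W^{-1}$ is bounded, we can write

$$
\boldsymbol H_r^{(J)}=\boldsymbol W(\boldsymbol B\boldsymbol\Lambda^r+\boldsymbol E_r)\boldsymbol W^\top,\qquad \|\boldsymbol E_r\|=O_P(\varepsilon_n).
$$

The $\hat\lambda_l$ are thus the eigenvalues of

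$$
\boldsymbol M=(\boldsymbol I+\boldsymbol B^{-1}\boldsymbol E_0)^{-1}(\boldsymbol\Lambda+\boldsymbol B^{-1}\boldsymbol E_1).
$$

By (A.6), $\|\boldsymbol M\|=O_P(1)$. The identity $\boldsymbol M-\boldsymbol\Lambda=\boldsymbol B^{-1}(\boldsymbol E_1-\boldsymbol E_0\boldsymbol M)$ then shows that row $l$ of $\boldsymbol M-\boldsymbol\Lambda$ is $O_P(n^{-\theta_l})$. With probability tending to one, the Gershgorin discs of $\boldsymbol M$ are disjoint. Each then contains exactly one eigenvalue, which is real because $\boldsymbol M$ is real. Hence $\hat\lambda_l-\lambda_l=O_P(n^{-\theta_l})$, which proves (i).

**Part II. Filtering.** Let $d=1-\alpha_G/\alpha_j$ and $L_0=\log N_T/(2a-\alpha_G)$. On $\Gamma$, $d$ is bounded away from zero and one. By Part I, with probability tending to one, $L$ and $h$ lie within distance two of $L_0$ and $dL_0/(4T)$. This leaves a bounded number of deterministic candidates for $(L,h)$. By a union bound, it suffices to prove the result for each of them, so we treat $(L,h)$ as nonrandom. Note that $e^{(a-\alpha_l)L}$ is within a constant factor of $N_T^{\theta_l}$.

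For small $\tau$, we have $dL/(8T)\le h\le dL/(2T)$. Since $T\ge2$, every $\boldsymbol m\in\mathcal M$ then satisfies

$$
m_1\ge(1-d)L,\qquad \max_tm_t\le(1-d/16)L. \tag{A.7}
$$

In addition, $h\ge1/(C\tau)$. Using $T^{T-1}\le e^T(T-1)!$, we also have

$$
Nh^{T-1}\ge C^{-T}N_T. \tag{A.8}
$$

By Part I, we may work on the event that $\hat J=J$ and

$$
\max_k|\hat q_k|\le C,\qquad |\hat Q(\lambda_j)-1|\le\tfrac14,\qquad
|\hat Q(\lambda_l)|\le N^{-\theta_l}\log N\quad(l\in V,\ l\ne j). \tag{A.9}
$$

Let $p_i(m)=P(e^m<Z_{i,t}\le e^{m+1})$ and $\mu_i(m)=\sum_k\hat q_kp_i(m+k)$. For a unit $i$ in group $l$ and $m\ge0$, (2.1) gives

$$
\mu_i(m)=c_i(1-\lambda_l)\lambda_l^m\big\{\hat Q(\lambda_l)+O(e^{-\beta\alpha_lm})\big\}. \tag{A.10}
$$

Define $\bar S_r$ as in (2.3), with $\mu_i$ in place of every $\xi_{i,t}$. We first study $\bar S_r$ and then bound $S_r-\bar S_r$.

*Units outside group $j$.* We claim that

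$$
|\mu_i(m)|\le Ce^{-am},\qquad 0\le m\le(1-d/16)L+1. \tag{A.11}
$$

For a hidden group, this follows from $\alpha_l>a$. For a visible group $l\ne j$, the remainder in (A.10) contributes $O(e^{-(1+\beta)\alpha_lm})=O(e^{-am})$. For the leading term, (A.9) yields

$$
e^{am}\lambda_l^m|\hat Q(\lambda_l)|\le CN_T^{\theta_l(1-d/16)}N^{-\theta_l}\log N .
$$

By (A.1), this tends to zero if $\tau$ is small, which proves (A.11). By (A.7), these units contribute at most $C^Th^{T-1}e^{-aL}$ in absolute value to each $\bar S_r$.

*Units in group $j$.* For small $\tau$ and large $N$, all coordinates of $\boldsymbol m\in\mathcal M$ are large enough that the braces in (A.10) lie in $[1/2,2]$. Every product in $\bar S_0$ is then positive for these units. It is at least $C^{-T}\lambda_j^L$ whenever $c_i\ge1/K$. Next, (A.7) gives $\alpha_jm_1\ge\alpha_GL$, so that

$$
|\mu_i(m_1+1)-\lambda_j\mu_i(m_1)|\le C\lambda_j^{m_1}e^{-\beta\alpha_GL}.
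$$

Since $\lambda_j^Le^{-\beta\alpha_GL}\le e^{-aL}$, combining the two kinds of units gives

$$
\bar S_0\ge h^{T-1}\big(C^{-T}\lambda_j^L-C^Te^{-aL}\big),\qquad
|\bar S_1-\lambda_j\bar S_0|\le C^Th^{T-1}e^{-aL}. \tag{A.12}
$$

*Stochastic error.* Say that unit $i$ falls in cell $\boldsymbol m$ if $e^{m_t}<Z_{i,t}\le e^{m_t+1}$ for all $t$. For $\boldsymbol k\in\{0,\dots,J-1\}^T$, let $X_{\boldsymbol k,r}$ be the proportion of units falling in a cell of $\mathcal M+\boldsymbol k+(r,0,\dots,0)$, minus its expectation. Distinct cells are disjoint, so

$$
S_r-\bar S_r=\sum_{\boldsymbol k}\Big(\prod_t\hat q_{k_t}\Big)X_{\boldsymbol k,r}.
$$

This identity is algebraic and does not require $\hat Q$ to be independent of the data. Because $p_i(m)\le Ce^{-\alpha_Gm}$, independence and (A.8) give

$$
\mathbb EX_{\boldsymbol k,r}^2\le\frac{C^Th^{T-1}e^{-\alpha_GL}}{N}
\le\frac{C^Th^{2(T-1)}e^{-\alpha_GL}}{N_T}
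\le C^Th^{2(T-1)}e^{-2aL}.
$$

There are at most $G^T$ vectors $\boldsymbol k$. Applying Markov's inequality to $\sum_{\boldsymbol k}|X_{\boldsymbol k,r}|$ and using (A.9), we obtain

$$
S_r-\bar S_r=O_P\big(C^Th^{T-1}e^{-aL}\big). \tag{A.13}
$$

Finally, $e^{-aL}/\lambda_j^L\le CN_T^{-\theta_j}$, and $C^{2T}N_T^{-\theta_j}\to0$ for small $\tau$. By (A.12) and (A.13), $S_0\ge\frac12C^{-T}h^{T-1}\lambda_j^L$ with probability tending to one. Therefore

$$
\frac{S_1}{S_0}-\lambda_j=\frac{S_1-\lambda_jS_0}{S_0}=O_P\big(C^{2T}N_T^{-\theta_j}\big),
$$

which proves (ii).

**Part III. Classifying.** By (2.1), we can fix an integer $m_*$, depending only on the model constants and $\Gamma$, such that

$$
\left|\frac{1-F_i(e^{m_*+1})}{1-F_i(e^{m_*})}-e^{-1/\gamma_i}\right|\le\frac\Delta{20}
$$

for every admissible $F_i$. Taking $m_*$ large enough also bounds the denominator below by a positive constant. Call unit $i$ *good* if $|\check\lambda_i-e^{-1/\gamma_i}|\le\Delta/10$, and *bad* otherwise. By Hoeffding's inequality, there is a $c_0>0$ such that each unit is bad with probability at most $Ce^{-2c_0T}$.

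The estimator is bounded, so (iii) is trivial along subsequences with bounded $T$. Assume $T\to\infty$. By Markov's inequality, with probability tending to one there are at most $Ne^{-c_0T}<\pi_0N/2$ bad units.

On this event, $(\lambda_1,\dots,\lambda_G)$ is an admissible choice of points in Step 3. Conversely, each admissible point is within $\Delta/10$ of the ratio of a good unit, and hence within $\Delta/5$ of some $\lambda_l$. Because the points are ordered and $\Delta$ apart, $|x_l-\lambda_l|\le\Delta/5$ for all $l$. Every good unit is therefore assigned correctly.

Condition on the data used for classification. Class $j$ contains at least $\pi_0N/2$ good units, all from group $j$, and a proportion $O(e^{-c_0T})$ of bad units. Hence, for some $w\in[1/C,C]$,

$$
\mathbb E\hat H_j(m)=w\lambda_j^m+O\big(\lambda_j^{(1+\beta)m}+e^{-c_0T}\big),\qquad
\operatorname{Var}\hat H_j(m)\le C\,\mathbb E\hat H_j(m)/n .
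$$

Both $e^{-c_0T}$ and $\sqrt{p_*/n}$ are at most $p_*^{1+\beta}$. Thus $\hat H_j(m)=w\lambda_j^m+O_P(p_*^{1+\beta})$ for integers $m$ within any fixed distance of $\log(1/p_*)/\alpha_j$. As in Part I, $\hat m_j$ lies within such a distance with probability tending to one. It follows that

$$
\hat H_j(\hat m_j+1)/\hat H_j(\hat m_j)=\lambda_j+O_P(p_*^\beta),
$$

which is (iii) with $c=c_0\beta/(1+\beta)$. $\square$

### Proof of Corollary 1

Apply Theorem 1 at an interior point of $\Gamma$, with $C_1$ so large that $\boldsymbol\gamma'\in\Gamma$. In the visible case, the values of $N_T^{-\theta_j}$ at $\boldsymbol\gamma'$ and $\boldsymbol\gamma$ have the bounded ratio $e^{\delta L}$. Part (i) then follows from Theorem 2(i) for $T=1$ and from Theorem 2(ii) for $T\ge2$. Part (ii) follows from Theorems 1(ii) and 2(iii).

For (iii), note that $\max(\theta_j,0)<\theta_G$. If $T\le\tau_1\log N$ and $\tau_1$ is small, (A.1) shows that the lower bound $r$ is at least $N^{-\theta_G+\epsilon}$ for some $\epsilon>0$. If $T\ge(2\theta_G/c)\log N$, then

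$$
e^{-cT}\le N^{-\theta_G}e^{-cT/2}\le C(NT)^{-\theta_G},
$$

and Theorem 2(iii) gives the oracle rate. The claim for group $G$ is Theorem 2(i). $\square$

### Proof of Theorem 3

**Part I. Lower bounds.** All laws in the proof of Theorem 1 satisfy $F_i(1)=0$. The hidden case therefore follows by taking $\sigma_i=1$.

For a visible group, repeat the construction with $L=\log N_{T-1}/(2a-\alpha_G)$. Decompose the log-observations of a unit as $\boldsymbol Y=\boldsymbol R+U\boldsymbol 1$, where $U=\min_tY_t$. The vector $\boldsymbol R$ lies on one of the $T$ faces of the positive orthant, and on each face this change of variables has Jacobian one. Thus $q_k$ induces the density

$$
\bar q_k(\boldsymbol x)=\int_0^\infty q_k(\boldsymbol x+u\boldsymbol 1)\,\mathrm du
$$

for $\boldsymbol R$. With $s=\sum_tx_t$, we have $\bar q_0\ge\alpha_G^{T-1}e^{-\alpha_Gs}/T$. By (A.3),

$$
|\bar q_1-\bar q_0|\le\frac1T\int_{\max(s,L)}^\infty|D(v)|\,\mathrm dv
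\le C^T\delta\,\{1+(s-L)_+\}\,e^{-\alpha\max(s,L)} .
$$

Integrate over the faces and split the integral at $s=L$. As in (A.4),

$$
\begin{aligned}
\int\frac{(\bar q_1-\bar q_0)^2}{\bar q_0}
&\le C^T\delta^2\int_0^\infty\frac{s^{T-2}}{(T-2)!}\{1+(s-L)_+\}^2e^{\alpha_Gs-2\alpha\max(s,L)}\,\mathrm ds\\
&\le C^T\delta^2e^{-(2\alpha-\alpha_G)L}\Big(1+\frac{L^{T-2}}{(T-2)!}\Big)\le\frac{C^T\eta^2}{N}.
\end{aligned}
$$

For large $C_1$, the two laws of $(\boldsymbol R_1,\dots,\boldsymbol R_N)$ are therefore within $1/20$ in total variation.

Now draw the $\log\sigma_i$ independently and uniformly from $[0,M]$. The data of unit $i$ are equivalent to $(\boldsymbol R_i,U_i+\log\sigma_i)$. Under either prior, the law of this pair is within $\mathbb EU_i/M$ in total variation of the law of $(\boldsymbol R_i,\log\sigma_i)$. For $M$ large enough, depending on $N$, the two laws of the panel are within $1/10$. Part III of the proof of Theorem 1 completes the argument.

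**Part II. Upper bounds.** The ratios $Z_{i,t}/Z_{i,T}$ are observable. Conditionally on $Z_{i,T}=z_i\ge1$ for all $i$, they are independent with survival functions $x\mapsto1-F_i(z_ix)$. These satisfy (2.1) with the same $A$, $\rho$ and $\gamma_i$, and with constants $c_iz_i^{-1/\gamma_i}\in(0,K]$.

Choose a constant $z_*$ such that $F_i(z_*)\ge3/4$ for every admissible $F_i$. With probability tending to one, each group has at least $\pi_0N/2$ units with $z_i\le z_*$, and the new constants of these units are bounded below. Parts I and II of the proof of Theorem 2 thus apply conditionally, with $T-1$ periods and adjusted $K$ and $\pi_0$.

For the rate in Theorem 2(iii), we may again assume $T\to\infty$. Let $z_i$ instead be the minimum of the last $[T/2]$ values $Z_{i,t}$. Divide the other observations by it, and apply Step 3 with the adjusted $K$. Count a unit as bad also when $z_i>z_*$, which has probability at most $4^{-[T/2]}$. Part III of the proof of Theorem 2 then applies with a smaller $c_0$, conditioning on the $z_i$ as well as on the classification data.

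The last assertion of the theorem follows as in the proof of Corollary 1. $\square$

## B Proof of the auxiliary lemma

### Proof of Lemma 1

Extend $\phi$ to an even function on $\mathbb R$. By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$
\phi(s)=\int_{\mathbb R}\psi(\omega)e^{-\mathrm i\omega s}\,\mathrm d\omega,\qquad
\int|\psi|\le\Big(\int\frac{\mathrm d\omega}{1+\omega^2}\Big)^{1/2}\Big(\int(1+\omega^2)|\psi|^2\Big)^{1/2}\le C\|\phi\| .
$$

With $z=a+\mathrm i\omega$, this gives

$$
e^{-as}\phi(s)=\int_{\mathbb R}\psi(\omega)\prod_{t=1}^Te^{-zy_t}\,\mathrm d\omega . \tag{B.1}
$$

We express the product in (B.1) as a finite linear combination of $T$-fold products of densities in $\mathcal F$, with coefficients bounded uniformly in $\omega$.

Let $f_G(y)=\alpha_Ge^{-\alpha_Gy}$ and $k_z(y)=e^{-zy}-f_G(y)/z$. For real $u$ and $v$, put

$$
f_{z,u,v}=f_G+u\operatorname{Re}k_z+v\operatorname{Im}k_z .
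$$

Since $|z|\ge a>\alpha_G$, we have $|k_z|\le2f_G/\alpha_G$. With $\zeta=(u-\mathrm iv)/z$,

$$
\int_y^\infty f_{z,u,v}=(1-\operatorname{Re}\zeta)\,e^{-\alpha_Gy}+\operatorname{Re}(\zeta e^{-zy}).
$$

This equals one at $y=0$, and its last term is bounded in absolute value by $|\zeta|e^{-(1+\beta)\alpha_Gy}$. For $u,v\in[0,\epsilon]$, we have $|\zeta|\le2\epsilon/a$. Hence there is an $\epsilon\in(0,1]$, depending only on $\alpha_G$, $\rho$, $A$ and $K$, such that $f_{z,u,v}$ is nonnegative and belongs to $\mathcal F$ for all $u,v\in[0,\epsilon]$ and all $\omega$.

Expand $f_{z,u,v}^{\otimes T}=\sum_{m+l\le T}R_{ml}\,u^mv^l$. Here $R_{ml}$ is the sum of all products with $m$ factors $\operatorname{Re}k_z$, $l$ factors $\operatorname{Im}k_z$ and $T-m-l$ factors $f_G$. Because $e^{-zy}=f_G(y)/z+\operatorname{Re}k_z(y)+\mathrm i\operatorname{Im}k_z(y)$,

$$
\prod_{t=1}^Te^{-zy_t}=\sum_{m+l\le T}z^{-(T-m-l)}\,\mathrm i^{\,l}\,R_{ml}(\boldsymbol y). \tag{B.2}
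$$

Let $\ell_p(u)=\sum_m\ell_{pm}u^m$, $p=0,\dots,T$, be the Lagrange polynomials for the nodes $u_p=\epsilon p/T$. Their coefficients satisfy

$$
\sum_{p,m}|\ell_{pm}|\le\sum_{p=0}^T\frac{2^T(T/\epsilon)^T}{p!\,(T-p)!}=\frac{(4T/\epsilon)^T}{T!}\le\Big(\frac{4e}{\epsilon}\Big)^T .
$$

Interpolation in $u$ and $v$ is exact, so $R_{ml}=\sum_{p,q}\ell_{pm}\ell_{ql}\,f_{z,u_p,u_q}^{\otimes T}$. Substituting into (B.2) gives

$$
\prod_{t=1}^Te^{-zy_t}=\sum_{p,q=0}^Tw_{pq}(\omega)\,f_{z,u_p,u_q}^{\otimes T}(\boldsymbol y),\qquad
\sum_{p,q}|w_{pq}(\omega)|\le\max(1,a^{-1})^T\Big(\frac{4e}{\epsilon}\Big)^{2T},
$$

where the $w_{pq}$ are continuous in $\omega$ and do not depend on $\boldsymbol y$.

Insert this identity into (B.1) and take real parts. Let $\nu$ be the sum over $(p,q)$ of the images of the signed measures $\operatorname{Re}\{\psi(\omega)w_{pq}(\omega)\}\,\mathrm d\omega$ under $\omega\mapsto f_{a+\mathrm i\omega,u_p,u_q}$. Then $\nu$ satisfies (2.4), and its total variation is at most $C^T\|\phi\|$. $\square$
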